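# One Coalition Suffices for Robust Federated Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust federated inference, a server combines the predictions of $n$ clients, any $f$ of which may be corrupted on each query. Learned aggregators such as DeepSets are trained against a few sampled coalitions, while the robust risk ranges over all $\binom nf$ of them. We determine when, and at what cost, the first kind of robustness can be turned into the second.

Consider a DeepSet of latent width $p$ that withstands *one fixed* coalition of $m>2f$ clients. For budgets large relative to $p$, it can be wrapped at test time to withstand *every* coalition of $f$ clients, with no loss of accuracy. Up to polynomial factors, $\big(\frac{m-f}{m-2f}\big)^p$ forward passes are necessary and sufficient.

We then show that the coalition need not even see the other clients' predictions. Robustness to one random, blind coalition yields worst-case robustness above the sharp threshold $m=2fn/(n+2f)$. This holds for every data distribution, with no independence, margin or Lipschitz assumption. It is false for general permutation-invariant aggregators.

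## 1 Introduction

Federated inference lets a server answer queries by combining the outputs of models that remain with their owners. Dhasade et al. (2025) formalized its robust version. There, an adversary inspects all $n$ predictions, selects up to $f$ of them, and replaces them arbitrarily. Their defense trains a DeepSet (Zaheer et al., 2017) against randomly sampled coalitions, and replaces its mean pooling by a coordinate-wise trimmed mean (CWTM) at test time.

The adversary used in training is weaker than the one in the definition, since it cannot choose its coalition. The black-box attacks used in evaluation are weaker still, since they do not use the honest predictions. This raises three questions. Does robustness to such adversaries say anything about the worst case? Is robust averaging the right test-time correction? If not, how much does the right correction cost? We answer all three.

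### 1.1 Main Contributions

**From one coalition to all.** We construct a deterministic wrapper around any DeepSet with a continuous or finite-valued embedding. On every query where the network withstands one fixed, sufficiently large coalition, the wrapped network withstands all coalitions of size $f$ (Theorem 1). For given budgets, its cost does not depend on $n$.

**A blind coalition suffices.** Suppose the embedding is continuous and its width is small relative to $n$. Then it is enough to withstand a random coalition that uses only its own predictions and the label (Theorem 2). The proof shows that the latent points a coalition can reach contain, *exactly*, a large convex body. A robust DeepSet therefore has a margin, whatever its weights.

**The exact cost.** We prove lower bounds that match the base of the exponential in both theorems (Theorem 4). For finite-valued embeddings, our wrapper is also near-optimal for every embedding and input, at all values of $n$ and $p$ (Theorem 3). In particular, no change of pooling rule, CWTM included, can provide our guarantees in general.

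**Training without coalitions.** We obtain a training objective that bounds the robust risk from above and involves no choice of coalition. Its optimum is within a factor $3$ of the best risk against a blind coalition of about twice the size (Corollary 1).

### 1.2 Related Work

**Robust inference.** The certificates of Dhasade et al. (2025) require a margin that is large relative to the clients' dissimilarity. Liu et al. (2022) rely on a low-dimensional model of the honest responses. Levine and Feizi (2020) certify predictions made from small random subsets of the input. Dubey et al. (2026) search over possible honest groups when membership is fixed. Mansour et al. (2015) compute near-optimal robust predictors in time polynomial in the number of possible corruptions, which here is at least $\binom nf$.

**Static and adaptive corruptions.** The closest work is Goldwasser, Kalai and Park (2015, Theorem 3.3). They turn a symmetric coin-flipping protocol secure against $2f$ static corruptions into one secure against $f$ strongly adaptive corruptions. Their construction takes a min-max over all pairs of $f$-tuples of padding messages. The idea of restoring deleted messages by padding is theirs, and the *existence* of a wrapper in Theorem 1 is essentially their argument.

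That construction ranges over a continuum when messages are probits, and it assumes security against a coalition that sees all messages. Our contributions are the finite and optimal cost, and the replacement of this coalition by a blind one. Blanc et al. (2026) compare chosen and random corruption positions in PAC learning.

**Oblivious adversaries.** For i.i.d. samples, Blanc et al. (2022) remove adaptivity for statistical query algorithms. Blanc and Valiant (2025) do so for all algorithms, at an overhead polynomial in the sample size and the log-size of the domain. Some dependence on the domain is unavoidable in general (Lechner et al., 2025). Theorem 2 uses the same $n$ clients, allows arbitrary dependence among them, and works on the whole simplex. It also starts from a coalition that cannot choose which predictions are deleted.

**Tools.** We use version-space elimination (Littlestone, 1988; Hegedüs, 1995), planting (Achlioptas and Coja-Oghlan, 2008) and randomized smoothing (Cohen et al., 2019). Lemma 4 is an exact relative of the Shapley–Folkman lemma (Starr, 1969), analogous to a theorem of Khovanskii (1992) on lattice sets. Banakh et al. (2019) show that suitable sums of continua have nonempty interior.

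## 2 Problem of Transferring Robustness

On a query $x$ with label $y\in[K]$, client $i$ holds a probit $h_i(x)\in\Delta^K$. The pair $(x,y)$ follows an arbitrary distribution $\mathcal D$. Let $1\le f<n/2$, and let $\Gamma_f(x)$ be the set of vectors that differ from $(h_i(x))_{i\in[n]}$ in at most $f$ positions. The robust loss and risk of an aggregator $\psi$ are
$$
\ell^{\rm adv}_\psi(x,y)=\sup_{\mathbf z\in\Gamma_f(x)}\mathbb P[\psi(\mathbf z)\ne y],\qquad \mathcal R_{\rm adv}(\psi)=\mathbb E\,\ell^{\rm adv}_\psi(x,y).
$$
The probability is over the aggregator's private coins, if any.

**DeepSets.** A DeepSet of width $p$ is an aggregator $\psi(\mathbf z)=\mu\big(\sum_i\rho(z_i)\big)$, with an *embedding* $\rho:\Delta^K\to\mathbb R^p$ and a *head* $\mu:\mathbb R^p\to[K]$. The head is any Borel function, and absorbs the normalization and the final argmax. We write
$$
S=\rho(\Delta^K),\qquad C=\operatorname{conv}S,\qquad S_j=S+\dots+S\ \ (j\text{ terms}),\qquad S_0=\{0\}.
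$$

**Reference adversaries.** Let $1\le m<n$. We compare the robust risk with three weaker notions.

- *Fixed coalition.* For $B\subseteq[n]$ of size $m$, the loss $\ell^B_\psi(x,y)$ is $1$ if some replacement of the reports in $B$ makes $\psi$ err, and $0$ otherwise.
- *Random coalition.* $\mathcal R_{\rm rand}(\psi)$ is the expectation of $\ell^B_\psi(x,y)$ over $\mathcal D$ and a uniform $B$ of size $m$. This is the risk targeted by training against sampled coalitions.
- *Blind coalition.* A blind attack is a randomized map from $(B,(h_i(x))_{i\in B},y)$ to replacement reports. It may be tailored to $\psi$. $\mathcal R_{\rm blind}(\psi)$ is the supremum of the error probability over blind attacks, with $B$ uniform of size $m$.

Clearly $\mathcal R_{\rm blind}\le\mathcal R_{\rm rand}$.

**Definition 1 (Wrapper).** A wrapper knows $\rho,n,m,f$, and also $B$ when the coalition is fixed. Given $\mathbf z$, it evaluates $\mu$ at adaptively chosen points of $\mathbb R^p$ and outputs a label. Its *cost* is the largest number of evaluations it makes. We denote the resulting aggregator by $\psi^*$.

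Test-time CWTM is a wrapper of cost one. For $M>2a>0$, we define
$$
\Lambda(M,a)=\frac{M-a}{M-2a},\qquad Q(M,a)=7Kp\,\Lambda(M,a)^p\ln\big(4p\,\Lambda(M,a)\big).
$$

We use Hoeffding's (1963) inequality in the following form. A sum of $k$ values in $[0,1]$, drawn independently or without replacement, exceeds its mean by at least $\zeta$ with probability at most $e^{-2\zeta^2/k}$.

**Counter example.** The reference coalition must be larger than $f$. Let $y$ be uniform on $\{1,2\}$. Suppose that $2f$ designated clients put all their mass on $y$, and the others report the uniform probit. An even split of the designated clients is reachable under both labels. Hence *every* aggregator has robust risk at least $1/2$.

Now let $\psi$ decide by the sign of $\sum_i([z_i]_1-[z_i]_2)$. It has zero loss against any fixed coalition of $m<2f$ undesignated clients. Moreover, with $a=f(1-m/n)$, Hoeffding's inequality gives $\mathcal R_{\rm rand}(\psi)\le e^{-2(2a-m)^2/m}$ whenever $m<2a$.

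Thus robustness cannot transfer below $m=2f$ for a fixed coalition, nor asymptotically below $m=2fn/(n+2f)$ for a random one. The choice $m=f$ is below both thresholds.

## 3 A fixed coalition as reference adversary

The wrapper discards the reports of $B$ and fills these $m$ slots itself. Suppose it happens to fill $f$ of them with the honest reports that the adversary deleted elsewhere. Up to a permutation, the result is an attack by $B$ alone, so the network answers correctly however the other slots are filled. The difficulty is that the deleted reports are unknown, and the network may answer arbitrarily on every wrong guess.

**Theorem 1.** *Fix $B$ of size $m\ge2f$. In each case below there is a deterministic wrapper such that, for every head and every $(x,y)$,*
$$
\ell^{\rm adv}_{\psi^*}(x,y)\le\ell^B_\psi(x,y).
$$

*(a) If $S$ is finite, its cost is at most $K\Big(1+6\,\frac{|S_{m-f}|}{|S_{m-2f}|}\ln|S_f|\Big)$.*

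*(b) If $\rho$ is continuous and $M=m-5p^2>2f$, its cost is at most $Q(M,f)$.*

The proof is in Appendix A. Part (a) covers every permutation-invariant aggregator whose reports take $q$ values, by letting $S$ consist of $q$ unit vectors. For $m>2f$, the ratio of cardinalities is then at most $\Lambda(m,f)^{q-1}$.

In part (b), the cost is polynomial in $p$ and $K$ once $M\ge(p+2)f$. A single evaluation suffices when $C$ is centrally symmetric (Appendix A.2). The exponential cost therefore comes from the asymmetry of the embedding.

## 4 A blind coalition as reference adversary

For general permutation-invariant aggregators, a blind coalition is far weaker than an informed one.

**Counter example.** We use Reed–Solomon secret sharing (McEliece and Sarwate, 1981). Let $n>3m+f$, and let $P$ be a uniform polynomial of degree at most $m$ over a prime field $\mathbb F_q$ with $q>n+2$. The label is uniform on $\{1,2\}$. The first $f$ clients report $(y,P(y))$, and every other client $i$ reports $(i+2,P(i+2))$. Pairs are encoded in the first coordinate of the probit.

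The aggregator finds a polynomial of degree at most $m$ through $2m+1$ reported points with distinct abscissas. After $m$ corruptions, $P$ is the only such polynomial. It outputs $1$ if $(1,P(1))$ is reported, and $2$ otherwise.

A blind coalition must either contain the first $f$ clients or guess $P(1)$. Thus $\mathcal R_{\rm blind}\le(m/n)^f+m/q$. Yet the honest vectors for the two labels differ in only $f$ positions, so every aggregator has robust risk at least $1/2$.

This aggregator is a continuous DeepSet of width $n$, since $n$ power sums determine a multiset of $n$ reals. It is also a discontinuous DeepSet of width one, sending the $j$-th symbol to $(n+1)^j$. Our main theorem shows that continuity and small width together exclude all such examples.

**Theorem 2.** *Let $\rho$ be continuous and set*
$$
a=f\Big(1-\frac mn\Big),\qquad M=m-5p^2-15\,n\sqrt{p^3/m}.
$$
*Suppose $M>2a$, and let $Q=Q(M,a)$. For every $\delta\in(0,1)$ there is a randomized wrapper of cost at most $Q\lceil50\ln(Q/\delta)\rceil$ such that, for every head and every distribution,*
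$$
\mathcal R_{\rm adv}(\psi^*)\le3\,\mathcal R_{\rm blind}(\psi)+\delta .
$$
*The wrapper reads its input only through $\sum_i\rho(z_i)$.*

The proof is in Appendix B. If $m=\Theta(n)$ and $p=o(n^{1/3})$, then $M=(1-o(1))m$. The condition $M>2a$ then matches the threshold $2fn/(n+2f)$ of Section 2.

**Training without coalitions.** The correction can also be moved into training. Let $s(x)=\sum_i\rho(h_i(x))$, and define the *signed risk* of a DeepSet by
$$
\mathcal R_\pm=\mathbb P\big[\exists\,\sigma,u\in S_f:\ \mu(s(x)+\sigma-u)\ne y\big].
$$
This adversary adds $f$ embeddings and subtracts $f$ others. It optimizes over $2f$ probits and selects no clients.

**Corollary 1.** *Every DeepSet satisfies $\mathcal R_{\rm adv}\le\mathcal R_\pm$. Under the assumptions of Theorem 2, for every DeepSet $\psi$ there is a head $\mu^*$, on the same embedding, with $\mathcal R_\pm\le3\,\mathcal R_{\rm blind}(\psi)$.*

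*Moreover, apply $\mu^*$ to the rescaled sum of $k$ privately sampled clients. The robust risk at budget $\lfloor f/2\rfloor$ is then at most $3\,\mathcal R_{\rm blind}(\psi)+\frac nf\sqrt{p/k}$.*

## 5 Lower bounds

Our first lower bound holds for each finite embedding separately.

**Theorem 3.** *Let $S$ be finite, let $m\ge2f$, and fix $B$ and an input $\mathbf z$. Suppose a wrapper makes at most $T$ evaluations on $\mathbf z$. Suppose also that it outputs $y$ with probability at least $2/3$ for every head, honest vector and label with $\mathbf z\in\Gamma_f(x)$ and $\ell^B_\psi(x,y)=0$. Then the wrapper of Theorem 1(a) makes at most $K(1+12\,T\ln|S_f|)$ evaluations on $\mathbf z$.*

The second identifies the worst-case exponent.

**Theorem 4.** *Let $K\ge2$ and $f\ge p\ge4$. For a fixed coalition, set $a=f$ and assume $n\ge m+2f$. For a random coalition, set $a=f(1-m/n)$. Suppose $m-2a\ge2p^2$.*

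*There is a continuous piecewise-linear embedding of width $p$ with the following property. For every randomized wrapper of cost at most*
$$
\frac{\Lambda(m,a)^{p-4}}{9p^2},
$$
*there are a head and a distribution with $\mathcal R_{\rm adv}(\psi^*)\ge1/3$, although*

- *for the fixed coalition, $\ell^B_\psi=0$ almost surely;*
- *for the random coalition, $\mathcal R_{\rm rand}(\psi)\le(p+1)\exp\big(-\frac{(m-2a)^2}{2p^2(p+1)^2m}\big)$.*

Both proofs are in Appendix C. Fix the ratios $f/n$ and $m/n$ above the relevant threshold, and let $n$ exceed a large constant times $p^5$. Theorems 1, 2 and 4 then show that the optimal cost is $\Lambda(m,a)^p$, up to factors polynomial in $p$, $K$ and $\ln(1/\delta)$.

Two consequences concern current practice. First, once $\Lambda(m,a)^{p-4}\ge9p^2$, no pooling rule transfers robustness in general. Second, taking the worst of $N$ sampled coalitions multiplies $\mathcal R_{\rm rand}$ by at most $N$. For fixed $p$, the lower bound therefore survives training against any $N=e^{o(n)}$ sampled coalitions.

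## 6 Conclusion

For narrow DeepSets, robustness to a single coalition, even a blind one, can be converted into worst-case robustness. We determined how large the coalition must be and how many forward passes the conversion takes.

Our results for continuous embeddings need $n$ to be polynomially larger than $p$. Only Theorems 1(a) and 3 apply to small federations with wide networks. Our cost counts evaluations of the head, not the work of choosing the evaluation points. The width at which Theorem 2 fails, somewhere between $n^{1/3}$ and $n$, remains open.

## A Proof of Theorem 1

We first give an elimination algorithm, then specialize it to convex bodies, and finally show that a coalition fills such a body.

For continuous $\rho$ we assume that $C$ has nonempty interior. Otherwise we pass to its affine hull, which lowers $p$ and improves all bounds. Constant embeddings are trivial.

### A.1 Eliminating labels

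Let $H$ be a set of hypotheses, and give each $h\in H$ a region $\Omega_h\subseteq\mathbb R^p$. For a distribution $U$ on $H$, put $U(w)=\mathbb P_{h\sim U}[w\in\Omega_h]$. Call the regions *$\alpha$-balanced* if, for any two distributions $U,U'$, some $w$ satisfies $\min\{U(w),U'(w)\}\ge\alpha$.

**Lemma 1.** *Let the regions be $\alpha$-balanced, and let $\pi$ be a distribution on $H$. Suppose an oracle answers $y$ throughout $\Omega_h$ for all $h$ in an unknown set of $\pi$-measure at least $\theta$. Then a deterministic algorithm finds $y$ with at most $K(1+\alpha^{-1}\ln(1/\theta))$ queries. The query bound holds whatever the answers are.*

*Proof.* For each label $k$, let $H_k$ consist of the hypotheses whose region contains no queried point with an answer other than $k$. Call $k$ *active* if $\pi(H_k)\ge\theta$. The label $y$ is always active.

While two labels $k\ne k'$ are active, apply balance to $\pi(\cdot\mid H_k)$ and $\pi(\cdot\mid H_{k'})$, and query the resulting point. The answer differs from at least one of the two labels. That label's set loses at least an $\alpha$ fraction of its measure.

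This can happen to an active label at most $1+\alpha^{-1}\ln(1/\theta)$ times. At the end, output the remaining active label, or any label if none remains. ∎

In the next lemma, $|\cdot|$ is cardinality for finite sets and volume for convex bodies.

**Lemma 2.** *Let $A,V\subseteq\mathbb R^p$ be both finite and nonempty, or both convex bodies. The regions $\Omega_u=u+A+V$, for $u\in A$, are $\alpha$-balanced with $\alpha=|V|/(3|A+V|)$.*

*Proof.* Draw $u\sim U$, $u'\sim U'$ and $\xi$ uniform on $V$, independently, and put $w=u+u'+\xi$.

Define $q(r)=\mathbb P_{\tilde u\sim U}[r\in\tilde u+V]$. The point $u+\xi$ has density $q/|V|$ and lies in $A+V$. Therefore
$$
\mathbb P[q(u+\xi)<\alpha]\le\alpha\,\frac{|A+V|}{|V|}=\frac13 .
$$
If $u+\xi\in\tilde u+V$, then $w\in\Omega_{\tilde u}$, because $u'\in A$. Thus $U(w)\ge q(u+\xi)$, and $\mathbb P[U(w)<\alpha]\le1/3$. By symmetry the same holds for $U'$, so some $w$ satisfies both requirements. ∎

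### A.2 Convex regions

**Lemma 3.** *Let $M>2a>0$. Suppose an oracle answers $y$ on $t+MC$, where $t$ is unknown. Given a point $t'\in t+a(C-C)$, a deterministic algorithm finds $y$ with at most $Q(M,a)$ queries.*

*Proof.* Write $t'=t+\sigma-u^*$ with $\sigma,u^*\in aC$. Put
$$
\Lambda=\Lambda(M,a),\qquad\eta=\frac{M-2a}{4p},\qquad b=a+\eta,\qquad A=bC,\qquad V=(M-2b)C.
$$
Use hypotheses $u\in A$, with $\pi$ uniform, and regions $t'+u+A+V$.

If $u\in u^*+\eta C$, its region lies in
$$
t'+u^*+(M-a)C=t+\sigma+(M-a)C\subseteq t+MC.
$$
These hypotheses have measure $\theta=(\eta/b)^p$, and $b/\eta=1+4p(\Lambda-1)\le4p\Lambda$.

Since $M-2b=(M-2a)(1-\frac1{2p})$, Lemma 2 gives balance with
$$
\alpha^{-1}=3\Big(\frac{M-b}{M-2b}\Big)^p\le6\Lambda^p.
$$
Lemma 1 uses at most $K(1+6p\Lambda^p\ln(4p\Lambda))\le Q(M,a)$ queries. ∎

The offsets of the queries from $t'$ depend only on earlier answers. The algorithm is thus a finite decision tree, and its output is Borel in $t'$ when the oracle is Borel.

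If $C$ is symmetric about $c$, then $a(C-C)=2a(C-c)$. The single query $t'+Mc$ then lies in $t+MC$.

### A.3 A coalition fills a convex body

**Lemma 4.** *If $\rho$ is continuous and $m\ge5p^2$, there is $v\in\mathbb R^p$ with $v+(m-5p^2)C\subseteq S_m$.*

*Proof.* The set $S$ is compact and path-connected, and the statement is invariant under invertible affine maps. Choose a simplex of maximum volume with vertices in $S$, and map its vertices to $0,e_1,\dots,e_p$. Replacing $e_j$ by $r\in S$ multiplies the volume by $|r_j|$. Hence $C\subseteq[-1,1]^p$.

**(i) Sums of $p$ embeddings cover space modulo $\mathbb Z^p$.** Let $c_j:[0,1]\to S$ be a path from $0$ to $e_j$. Extend it to $\mathbb R$ by $c_j(\tau+1)=c_j(\tau)+e_j$, and set $\Phi(\tau)=\sum_jc_j(\tau_j)$ for $\tau\in\mathbb R^p$.

The map $\Phi-\mathrm{id}$ is continuous and periodic, hence bounded. For any $r\in\mathbb R^p$, the map $\tau\mapsto r-(\Phi(\tau)-\tau)$ sends a large ball into itself. By Brouwer's theorem it has a fixed point, at which $\Phi(\tau)=r$. Splitting $\tau$ into integer and fractional parts gives $\mathbb R^p=S_p+\mathbb Z^p$.

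**(ii) Filling a small body.** Let $v=(2p,\dots,2p)$ and $r\in v+pC$. Write $r=r'+k$ with $r'\in S_p$ and $k\in\mathbb Z^p$. The coordinates of $r$ lie in $[p,3p]$ and those of $r'$ in $[-p,p]$, so those of $k$ lie in $[0,4p]$. Thus $k$ is a sum of $4p^2$ elements of $\{0,e_1,\dots,e_p\}\subseteq S$, and
$$
v+pC\subseteq S_{4p^2+p}.
$$

**(iii) Filling a large body.** Let $j=m-4p^2\ge p$. By Carathéodory's theorem, a point of $jC$ is a combination of $p+1$ points of $S$ with nonnegative weights summing to $j$. The fractional parts of the weights sum to an integer that is at most $p$. So we can extract $j-p$ whole points, giving $jC\subseteq S_{j-p}+pC$.

By (ii), $v+jC\subseteq S_m$. Finally, $(m-5p^2)C\subseteq jC$ because $0\in C$. ∎

### A.4 Proof of the theorem

Given $\mathbf z$, put $t'=\sum_{i\notin B}\rho(z_i)$. Let $H(\mathbf z)$ be the set of sums $\sum_{i\notin B}\rho(z'_i)$ over all $\mathbf z'$ that differ from $\mathbf z$ in at most $f$ positions. Every $t\in H(\mathbf z)$ satisfies
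$$
t'=t+\sigma-u\quad\text{for some }\sigma,u\in S_f. \tag{1}
$$
If fewer than $f$ positions outside $B$ differ, we pad $\sigma$ and $u$ with equal terms.

Suppose $\ell^B_\psi(x,y)=0$ and $\mathbf z\in\Gamma_f(x)$. The honest sum $t_0=\sum_{i\notin B}\rho(h_i(x))$ belongs to $H(\mathbf z)$, and $\mu=y$ on $t_0+S_m$.

**(a)** Use hypotheses $t\in H(\mathbf z)$, with $\pi$ uniform, and regions $\Omega_t=t+S_m$. By (1), $|H(\mathbf z)|\le|S_f|^2$ and
$$
\Omega_t\supseteq t+\sigma+S_{m-f}=t'+u+S_f+S_{m-2f}.
$$
Let $\alpha(\mathbf z)$ be the largest $\alpha$ for which these regions are $\alpha$-balanced. Assign one such $u$ to each $t$, and apply Lemma 2 with $A=S_f$ and $V=S_{m-2f}$. This gives $\alpha(\mathbf z)\ge|S_{m-2f}|/(3|S_{m-f}|)$.

Lemma 1, with $\theta=1/|H(\mathbf z)|$, returns $y$ after at most
$$
K\Big(1+\frac{2\ln|S_f|}{\alpha(\mathbf z)}\Big) \tag{2}
$$
evaluations. This proves (a).

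**(b)** By Lemma 4, $\mu=y$ on $t_0+v+MC$. By (1), $t'+v\in t_0+v+f(C-C)$. Lemma 3 with $a=f$ concludes the proof. ∎

## B Proof of Theorem 2 and Corollary 1

Let $\|\cdot\|$ be the norm whose unit ball is $C-C$.

### B.1 A coalition can estimate the honest sum

**Lemma 5.** *Let $r_1,\dots,r_n\in C$ have mean $\bar r$, and let $\bar r_B$ be their mean over a uniform subset of size $k$. Then $\mathbb E\|\bar r_B-\bar r\|\le\frac12\sqrt{p/k}$.*

*Proof.* Let $\Sigma$ be the covariance matrix of the $n$ points. A linear functional $\phi$ of dual norm one varies by $1$ over $C$, so $\phi^\top\Sigma\phi\le1/4$.

The vector $d=\bar r_B-\bar r$ lies in the range of $\Sigma$. By Cauchy–Schwarz, $\|d\|\le\frac12(d^\top\Sigma^+d)^{1/2}$, where $\Sigma^+$ is the pseudoinverse. Its covariance is $\frac{n-k}{n-1}\cdot\frac\Sigma k$, so $\mathbb E[d^\top\Sigma^+d]\le p/k$. Jensen's inequality finishes the proof. ∎

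### B.2 Blind robustness forces a margin

Put $\lambda=1-m/n$ and $\gamma=15n\sqrt{p^3/m}$. By Lemma 4, there is $v$ with $v+(M+\gamma)C\subseteq S_m$. For $\xi$ uniform on $\gamma C$, define
$$
g_y(t)=\mathbb P[\mu(t+v+\xi)\ne y].
$$

The function $g_y$ is $(p/\gamma)$-Lipschitz. Indeed, let $t-t'=\tau(c-c')$ with $c,c'\in C$ and $\tau=\|t-t'\|\le\gamma$. Both $t+\gamma C$ and $t'+\gamma C$ contain
$$
t+\tau c'+(\gamma-\tau)C=t'+\tau c+(\gamma-\tau)C.
$$
The uniform laws on the two bodies are therefore at total variation distance at most $1-(1-\tau/\gamma)^p\le p\tau/\gamma$. For $\tau>\gamma$ the bound is trivial.

Define $G(x,y)=\max_{w\in MC}g_y(\lambda s(x)+w)$.

**Lemma 6.** $\mathbb P[G(x,y)>2/5]\le3\,\mathcal R_{\rm blind}(\psi)$.

*Proof.* Consider the following blind attack.

1. Compute $s_B=\sum_{i\in B}\rho(h_i(x))$ and the estimate $\hat t=\frac{n-m}{m}s_B$.
2. Choose $w\in MC$ maximizing $g_y(\hat t+w)$.
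3. Draw $\xi$, and send $m$ probits whose embeddings sum to $v+w+\xi$.

Step 3 is possible by the choice of $v$. Both selections can be made measurably, by compactness and continuity.

Fix $(x,y)$, write $s=s(x)$, and let $d=s_B/m-s/n$. Then
$$
\hat t=\lambda s+(n-m)d,\qquad s-s_B=\hat t-nd.
$$
Given $B$, the attack succeeds with probability
$$
g_y(s-s_B+w)\ge g_y(\hat t+w)-\frac{pn}\gamma\|d\|\ge G(x,y)-\frac{2pn}\gamma\|d\|.
$$
By Lemma 5, the last term has expectation at most $\frac{pn}\gamma\sqrt{p/m}=1/15$ over $B$. Whenever $G(x,y)>2/5$, the attack therefore succeeds with probability at least $1/3$. Averaging over $\mathcal D$ proves the lemma. ∎

### B.3 Proof of the theorem

On input $\mathbf z$, run the algorithm of Lemma 3 with $t'=\lambda\sum_i\rho(z_i)$. Answer each query $r$ by a plurality vote over $J=\lceil50\ln(Q/\delta)\rceil$ independent evaluations of $\mu(r+v+\xi)$. The cost is at most $QJ$.

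Suppose $G(x,y)\le2/5$ and $\mathbf z\in\Gamma_f(x)$. With $t=\lambda s(x)$, we have $t'-t\in\lambda f(C-C)=a(C-C)$.

At a query in $t+MC$, each evaluation returns $y$ with probability at least $3/5$. By Hoeffding's inequality, the vote differs from $y$ with probability at most $e^{-J/50}\le\delta/Q$. So, with probability at least $1-\delta$, all queries in $t+MC$ receive the answer $y$, and the wrapper outputs $y$. Lemma 6 bounds the probability of the remaining pairs $(x,y)$. ∎

### B.4 Proof of the corollary

The embeddings of any $\mathbf z\in\Gamma_f(x)$ sum to a point of $s(x)+S_f-S_f$. Hence $\mathcal R_{\rm adv}\le\mathcal R_\pm$.

Define $\mu^*(s')$ as the output of Lemma 3 for $t'=\lambda s'$ and the deterministic oracle $r\mapsto\arg\min_kg_k(r)$. If $G(x,y)\le2/5$, this oracle answers $y$ on $\lambda s(x)+MC$. Then $\mu^*=y$ on the whole ball $s(x)+f(C-C)$, and Lemma 6 gives the bound on $\mathcal R_\pm$.

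Finally, $\lfloor f/2\rfloor$ corruptions move the sum by at most $f/2$ in norm. By Lemma 5 and Markov's inequality, sampling $k$ clients and rescaling moves it by more than another $f/2$ with probability at most $\frac nf\sqrt{p/k}$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3

Use the hypotheses and regions of Appendix A.4(a). By compactness, there are distributions $U_1,U_2$ on $H(\mathbf z)$ with $\min\{U_1(w),U_2(w)\}\le\alpha(\mathbf z)$ for every $w$. Let $\mu_0(w)=1$ if $U_1(w)\ge U_2(w)$, and $\mu_0(w)=2$ otherwise.

For $k\in\{1,2\}$, draw $t\sim U_k$ and overwrite $\mu_0$ with the label $k$ on $\Omega_t$. Take an honest vector witnessing $t\in H(\mathbf z)$, with label $k$. Its loss against $B$ is zero, so the wrapper must output $k$ with probability at least $2/3$.

At any fixed $w$, the new head differs from $\mu_0$ with probability at most $\alpha(\mathbf z)$. Couple the wrapper's runs on the two heads. On $\mu_0$, it must output each of the two labels with probability at least $2/3-T\alpha(\mathbf z)$. Hence $1/\alpha(\mathbf z)\le6T$, and (2) gives the claim. ∎

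### C.2 Deleted reports are hard to guess

**Lemma 7.** *Let $f>d\ge1$ be integers and let $W\ge f$. There is a distribution on vectors $\sigma\in\mathbb Z_{\ge0}^d$ of sum $f$ such that, for every $w\in\mathbb Z_{\ge0}^d$ of sum at most $W$,*
$$
\mathbb P[\sigma\le w]\le d^2\Big(\frac{W-f+d}{W}\Big)^{d-1}.
$$

*Proof.* Let $\sigma$ be uniform among the $\binom dj\binom{f-1}{j-1}$ vectors of sum $f$ with exactly $j$ nonzero entries. We choose $j$ below.

To count those with $\sigma\le w$, lay out consecutive blocks of $w_1,\dots,w_d$ cells, and mark the last $\sigma_i$ cells of block $i$. This creates $j$ marked segments, one in each block that is used.

For each of the first $j-1$ segments, record the number of unmarked cells since the previous segment, or since the start. These numbers determine those segments one after another, because each segment runs to the end of its block. They sum to at most $X=\lfloor W\rfloor-f$. The last segment is determined by the index of its block, because $\sigma$ has sum $f$.

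The count is therefore at most $d\binom{X+j-1}{j-1}$. With $\beta=(f-d)/(W-f+d)$, we obtain
$$
\mathbb P[\sigma\le w]\le\frac{d}{\binom dj}\prod_{i=1}^{j-1}\frac{X+i}{f-i}\le\frac{d}{\binom{d-1}{j-1}\beta^{j-1}}.
$$
The last denominators, for $j=1,\dots,d$, sum to $(1+\beta)^{d-1}$. Choose the largest, and note that $1+\beta=W/(W-f+d)$. ∎

### C.3 Proof of Theorem 4

We treat both cases together. For a fixed coalition, set $\lambda=1$ and $\zeta=0$. For a random coalition, set $\lambda=1-m/n$ and $\zeta=\frac{m-2a}{2p(p+1)}$. In both cases $a=\lambda f$.

**The embedding.** For $j=0,\dots,p$, let $\rho_j(z)=\max\{0,\,1-|p[z]_1-j|\}$. These coordinates sum to one, so the embedding has width $p$ once a redundant coordinate is dropped. Say that $z$ has *type $j$* if $[z]_1=j/p$. Its embedding is then the $j$-th unit vector. Every sum of $n$ embeddings lies in
$$
nC=\Big\{t\ge0:\ \sum_jt_j=n\Big\}.
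$$

**The honest vectors.** Let $\mathbf z$ consist of $n-2f$ reports of type $0$, $f$ of type $1$ and $f$ of type $2$. A fixed coalition is placed among the clients of type $0$.

- Obtain $\mathbf h$ from $\mathbf z$ by replacing the reports of type $1$ with type $3$. Its label is $1$.
- Obtain $\mathbf h^\sigma$ from $\mathbf z$ by replacing the reports of type $2$ with $f$ reports of types $4,\dots,p$, whose counts are $\sigma\in\mathbb Z^d_{\ge0}$, where $d=p-3$. Its label is $2$.

An adversary with budget $f$ can turn either vector into $\mathbf z$.

**The heads.** For an honest vector $\mathbf g$, define $\Omega(\mathbf g)\subseteq nC$ by lower bounds on all coordinates. For a fixed coalition, $t_j$ must be at least the number of reports of type $j$ outside $B$. For a random coalition, we require $t_j\ge\lambda n_j-\zeta$, where $n_j$ is the total number of reports of type $j$.

Every attack by the fixed coalition stays in $\Omega(\mathbf g)$. By Hoeffding's inequality, the same holds for the random coalition except with probability $(p+1)e^{-2\zeta^2/m}$.

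Let $\mu$ equal $1$ on $\Omega(\mathbf h)$ and $2$ elsewhere. Let $\mu_\sigma$ equal $1$ on $\Omega(\mathbf h)\setminus\Omega(\mathbf h^\sigma)$ and $2$ elsewhere. Pair $\mu$ with the point mass at $(\mathbf h,1)$, and $\mu_\sigma$ with the point mass at $(\mathbf h^\sigma,2)$. Each pair satisfies the stated bound against the reference coalition. The two heads differ only on $I_\sigma=\Omega(\mathbf h)\cap\Omega(\mathbf h^\sigma)$.

**A fixed query rarely distinguishes the heads.** If $t\in I_\sigma$, then $t_1,t_2,t_3\ge a-\zeta$ and $t_0\ge n-m-2a-\zeta$. Hence $\sum_{j\ge4}t_j\le m-a+4\zeta$. The vector $w=\big(\lfloor(t_j+\zeta)/\lambda\rfloor\big)_{j\ge4}$ depends only on $t$, and satisfies
$$
\sigma\le w,\qquad\sum_jw_j\le W:=\frac{m-a+(p+1)\zeta}{\lambda}.
$$
We have $W\ge f$. Both $(p+1)\zeta$ and $\lambda d$ are at most $(m-2a)/(2p)$, so
$$
\frac{W-f+d}{W}=\frac{m-2a+(p+1)\zeta+\lambda d}{m-a+(p+1)\zeta}\le\frac{1+1/p}{\Lambda(m,a)}.
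$$
Draw $\sigma$ from Lemma 7. For every fixed $t$,
$$
\mathbb P[t\in I_\sigma]\le e\,p^2\,\Lambda(m,a)^{-(p-4)}. \tag{3}
$$

**Conclusion.** Fix the wrapper's coins and run it on $\mathbf z$ with head $\mu$. Its queries do not depend on $\sigma$. By (3) and the bound on the cost, they meet $I_\sigma$ with probability at most $e/9<1/3$. When they miss it, the wrapper behaves identically with head $\mu_\sigma$.

Thus the probability of outputting $1$ with head $\mu$, plus the average probability of outputting $2$ with head $\mu_\sigma$, is at most $4/3$. Either $\mu$ or some $\mu_\sigma$ makes the wrapper err on $\mathbf z$ with probability at least $1/3$. For the corresponding distribution, $\mathcal R_{\rm adv}(\psi^*)\ge1/3$. ∎
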